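# Private Online Convex Optimization at an Additive Cost of $p^{3/4}/\varepsilon$, Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) online convex optimization with Lipschitz losses in $p$ dimensions over $n$ rounds. The DP-FTRL algorithm of Kairouz et al. has cumulative regret $\tilde O(\sqrt n+p^{1/4}\sqrt{n/\varepsilon})$. For oblivious adversaries, later work obtained $\tilde O(\sqrt n+\sqrt p\,n^{1/3}/\varepsilon^{2/3})$ and $\tilde O(p^2\sqrt n+p^5/\varepsilon)$. We give an $(\varepsilon,\delta)$-DP algorithm whose expected regret against oblivious adversaries is $\tilde O(\sqrt n+p^{3/4}/\varepsilon)$. The cost of privacy is thus additive, polylogarithmic in the horizon, and sublinear in the dimension. No smoothness is assumed.

## 1 Introduction

Differentially private follow-the-regularized-leader (DP-FTRL), due to Kairouz et al. [19], runs FTRL on gradient sums released by tree aggregation. Its analysis charges each round for the distance by which noise displaces the model, so the cost of privacy grows like $\sqrt n$. When the losses are fixed in advance, lazy algorithms reduce the growth to $n^{1/3}$ [1, 4, 5]. Asi et al. [3] recently made it polylogarithmic, with regret $\tilde O(p^2\sqrt n+p^5/\varepsilon)$, and listed the large dependence on $p$ among their open problems.

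We show that the polynomial growth can be removed while keeping the dimension-free $\sqrt n$ term and paying only $p^{3/4}/\varepsilon$.

**Noise and curvature:** For a fixed loss sequence, centered noise hurts only where the losses bend. This suggests learning the curvature privately and shrinking the noise in curved directions. The obstacle is that a non-smooth loss can bend sharply near the current model and still be flat along a thin spike that leads to the comparator. The distance to a ray is an example. Shrinking the noise also shrinks the learning rate, and the learner can then no longer follow the spike.

**Following the spikes:** We prove that these spikes are few, in a Gaussian sense, and follow them by occasionally sampling from a Gibbs distribution built from past losses. Each sample costs privacy. We therefore resample only after gaining about $p^{1/4}/\varepsilon$ against a potential. After about $\sqrt p$ such gains, the learner is far enough ahead to discard its data and restart.

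Section 2 collects standard tools, and Appendix A discusses further related work.

### 1.1 Problem Formulation

Let $\mathcal C\subset\mathbb R^p$ be closed and convex, with diameter $\|\mathcal C\|$. Each record of a data set $D=[d_1,\dots,d_n]$ determines a convex $L$-Lipschitz loss $f_t:\mathcal C\to\mathbb R$. In round $t$ the algorithm outputs $\theta_t\in\mathcal C$ and then sees the whole function $f_t$. The adversary is *oblivious*, meaning that $D$ is fixed beforehand. As in [19], we state bounds for the average regret

$$R_D(\mathcal A;\theta^*)=\frac1n\sum_{t=1}^n\big(f_t(\theta_t)-f_t(\theta^*)\big).$$

**Definition 1.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal E]+\delta$ for all $D,D'$ differing in one record and all sets $\mathcal E$ of output sequences.

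This includes replacement by the zero loss, which is the neighboring relation of [19].

### 1.2 Our Contributions

**Table 1.** Average regret for Lipschitz convex losses, omitting $L\|\mathcal C\|$ and logarithms.

| Reference | Regret | Setting |
|---|---|---|
| Kairouz et al. [19] | $\frac1{\sqrt n}+\frac{p^{1/4}}{\sqrt{\varepsilon n}}$ | adaptive, high probability |
| Asi, Koren, Liu, Talwar [5] | $\frac1{\sqrt n}+\frac{\sqrt p}{(\varepsilon n)^{2/3}}$ | oblivious, expected |
| Asi et al. [3] | $\frac{p^2}{\sqrt n}+\frac{p^5}{\varepsilon n}$ | oblivious, expected, pure DP |
| **Theorem 4.1** | $\frac1{\sqrt n}+\frac{p^{3/4}}{\varepsilon n}$ | oblivious, expected |
| Lower bound from the stochastic case [6] | $\min\big\{1,\frac1{\sqrt n}+\frac{\sqrt p}{\varepsilon n}\big\}$ | small $\delta$ |

**Regret guarantee:** Our privacy term is the $3/2$ power of the one in [5], so it is smaller wherever that bound is nontrivial. Up to logarithms, we reach the non-private rate once $n\ge p^{3/2}/\varepsilon^2$, whereas [5] needs $n\ge p^3/\varepsilon^4$. We improve on DP-FTRL once $\varepsilon n\gg p$. For shorter horizons one can run DP-FTRL itself.

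**Scope:** Unlike the guarantee of [19], ours is in expectation and needs an oblivious adversary. It is information-theoretic: we make no claim about running time, and the logarithmic factors are large. A factor $p^{1/4}$ separates it from the lower bound in Table 1.

## 2 Background

Write $\mathbb B$ for the unit ball and $\|z\|_N^2=z^\top Nz$. The vectors $\xi,\zeta$ are standard Gaussian.

**Privacy tools:** We use the Gaussian mechanism, advanced composition and AboveThreshold [14]. Tree aggregation [11, 13] releases prefix sums by attaching independent $\mathcal N(0,\sigma^2I)$ noise to each dyadic interval. Each noise vector is used in consecutive rounds, and vectors of the same height are used in disjoint periods.

**FTRL:** Suppose the regularizers are nonnegative, pointwise nondecreasing and $\lambda$-strongly convex. On affine losses $\ell_t$, the FTRL iterates $v_t$ satisfy

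$$\sum_t\ell_t(v_t)\le\min\Big(\sum_t\ell_t+\mathrm{Reg}_{\rm final}\Big)+\frac1\lambda\sum_t\|\nabla\ell_t\|^2.\tag{1}$$

Errors $e_t$ in the gradient sums add at most $\sum_t\|\nabla\ell_t\|\|e_t\|/\lambda$ [19].

**Soft minima:** Let $\operatorname{smin}^T_zA=-T\ln\int e^{-A(z)/T}dz$, with normalized volume on $\mathbb B$ and Lebesgue measure on $\mathbb R^p$. This is concave in $A$. Its *Gibbs law* has density proportional to $e^{-A/T}$. We use four facts.

- **(F1)** (Prékopa–Leindler.) If $A_1(z)+A_2(z')\ge2A(\frac{z+z'}2)-c$ for all $z,z'$, then $\operatorname{smin}A_1+\operatorname{smin}A_2\ge2\operatorname{smin}A-c$.
- **(F2)** ([8]; see [12, Proposition 1].) For convex $A$ and $z$ drawn from its Gibbs law,
$$\operatorname{smin}(A+\phi)-\operatorname{smin}A\ge\mathbb E_z\inf_{z'}\big[\phi(z')+A(z')-A(z)-\langle\nabla A(z),z'-z\rangle\big].$$
The version on $\mathbb B$ follows from the one on $\mathbb R^p$ by approximation.
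- **(F3)** (Brascamp–Lieb; see [8].) For convex $A$, the Gibbs law has covariance at most $T\,\mathbb E(\nabla^2A)^{-1}$. If $A$ is 1-strongly convex for a Euclidean norm, then $l$-Lipschitz functions are sub-Gaussian with variance proxy $Tl^2$.
- **(F4)** ([21].) A log-concave real variable with standard deviation $s$ has density at most $1/s$ and exponential tails at scale $s$. It lies below its mean with probability at least $1/e$. Hence, for $|t|s$ below a small constant, its centered log-Laplace transform is $O(t^2s^2)$ and its exponential tilt by $t$ has variance $\Theta(s^2)$.

## 3 Private FTRL with a Learned Geometry

### 3.1 Algorithm Description

**Parameters:** Let $q=p^{1/4}$, $\lambda=q^3$ and $\omega=C_\star\ln(2np/\varepsilon\delta)$. Fix a small absolute constant $\alpha$. Then fix absolute constants $c_0\ll c_1\ll c_2\ll c_3\ll c_4\ll C_\star$, each large given the previous ones. Set

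$$\kappa_0=\omega^{c_0},\quad\kappa_1=\omega^{c_1},\quad b=q\omega^{-c_2},\quad\sigma=\omega^{-c_3},\quad\gamma=\min\{\varepsilon\omega^{-c_4},\lambda/\sqrt n\},$$

$$\mu=\kappa_1\lambda,\quad k=\lceil\omega\mu/b\rceil,\quad\beta=\omega^2k/b,\quad J=\lceil\omega\rceil,\quad m=\lceil\omega^2\rceil.$$

Thus $k=\tilde O(q^2)$ and $\beta=\tilde O(q)$, where $\tilde O$ hides powers of $\omega$. Constants in $O(\cdot)$ do not depend on $\alpha$, and $o(\cdot)$ refers to $C_\star\to\infty$.

We write poly for a fixed polynomial in $n,p,1/\varepsilon,1/\delta,\omega$. A quantity is *negligible* (negl) if it is at most $\mathrm{poly}\cdot e^{-\Omega(\omega)}$, and *w.h.p.* means except with negligible probability.

**Normalization:** Translate and rescale so that $0\in\mathcal C\subseteq\mathbb B$, each $f_t$ is $\gamma$-Lipschitz, and $f_t(0)=0$. Extend $f_t$ to $\mathbb R^p$ by $z\mapsto\inf_{v\in\mathcal C}\{f_t(v)+\gamma\|z-v\|\}$. Projection onto $\mathcal C$ does not increase the extended loss. Its tangents are $T_g(z)=\langle g,z\rangle-f_t^*(g)$, with $\|g\|\le\gamma$ and $|f_t^*(g)|\le2\gamma$.

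Time is divided adaptively into *blocks*, and $k$ blocks form an *epoch*. All state is reset between epochs.

**Linearization:** Given a loss $f$, a point $x$ and a matrix $M\succeq pI$, put $\Sigma=(\lambda^2I+M)^{-1}$ and $g=\nabla f(x+\Sigma^{1/2}\zeta)$. Define

$$\ell=\mathbb ET_g,\qquad S=f-\ell,\qquad\Delta=\tfrac12\mathbb E|T_g-\ell|,\qquad h=\mathbb E\langle g,\Sigma^{1/2}\zeta\rangle.$$

Here $S$ is the slack of the affine minorant $\ell$, and $h$ measures the harm done by noise. Since $T_g\le f$, we have $0\le\Delta\le S$. Also $S(x)\le\mathbb ES(x+\Sigma^{1/2}\zeta)=h\le\gamma/q$.

**Lemma 3.1 (Curvature).** There are $Q\succeq0$ and $o\in\mathbb R^p$, depending only on $(f,x,M)$, with the following properties.

(a) $\bar Q=M^{-1/2}QM^{-1/2}$ has trace $qh/2$ and $\|\bar Q\|_F=O(\sqrt\omega\gamma/q^2)$.

(b) $\|M^{-1/2}Q\|_F\le q\gamma$ and $\|M^{-1/2}o\|\le2q\gamma$. For $\|z\|\le3$,
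$$\|M^{-1/2}(Qz-o)\|\le O(q\sqrt\omega)\Delta(z)+\mathrm{negl}.$$

(c) Suppose $\|M\|\le\mathrm{poly}$. Let $\psi$ be convex and 1-Lipschitz, and let $\eta$ be Gaussian with any mean and covariance at least $c^2M$. Then
$$\operatorname{tr}\big(Q\,\mathbb E\nabla^2\psi(\eta)\big)\le O(q\omega^2/c)\big(\mathbb ES(\nabla\psi(\eta))+\mathrm{negl}\big).$$

Part (c) is the sense in which spikes are few. The value $z^\top Qz$ may far exceed the slack at an individual point, but the slack controls the response of any leader to Gaussian noise.

**Sketches:** A sketch receives pairs $(Q_t,o_t)$ and maintains a public, increasing matrix $M$, initially $pI$. It also maintains a public quadratic $\mathcal R$, which is reset to zero in each block.

Its *windows* are the dyadic intervals of rounds within a block and the dyadic intervals of whole blocks. When a window $I$ ends, let $Q_I,o_I$ be its sums, $\rho=\omega^{-2}$ and $\Omega=(M^{-1}+\lambda^{-2}I)^{-1/2}$. Draw a symmetric matrix $\Xi$ and an unrestricted matrix $\Xi'$, with independent $\mathcal N(0,\sigma^2/p)$ entries. Let $\Pi$ project onto the eigenvectors of $M^{-1/2}Q_IM^{-1/2}+\Xi$ with eigenvalue at least $2\rho$. Set

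$$B=\Pi(M^{-1/2}Q_I+\Xi'\Omega),\qquad e=\Pi(M^{-1/2}o_I+\sigma q\zeta),\qquad M\leftarrow M+B^\top B/\rho.$$

For a window within a block, also add $\|Bz-e\|^2/\rho$ to $\mathcal R(z)$.

We keep sketches $(M^j,\mathcal R^j)$ for $j=0,\dots,J$. They have weights $w_0=2^{-J}$ and $w_j=2^{j-J-1}$ for $j\ge1$, which sum to one. Let $H^j$ be $pI$ plus the exact sum of the matrices fed to sketch $j$. At the start of a block, fix

$$M=\sum_jM^j,\qquad H=\sum_jH^j,\qquad N=\lambda I+M/\lambda,\qquad W=\lambda N^{-1}.$$

A *level-$j$ learner with center $c$* is unconstrained DP-FTRL, started afresh in the block, with node noise $\sigma$ and regularizer

$$\mathrm{Reg}^j_c(z)=\tfrac12\|z-c\|_N^2+\tfrac1{2\lambda}\sum_{i<j}\mathcal R^i(z).$$

Its output is $\hat v=v+\nu$, where $v$ is the noiseless FTRL iterate and $\nu$ is linear in the tree noise.

**Block statistics:** Algorithm 1 linearizes $f_t$ once at each level $j\le J$. Let $\ell^j$ be the sum of the level-$j$ minorants so far in the block, and let $F$ be the sum of the losses. From now on $\ell,S,\Delta,h$ denote sums over the block's rounds and levels, weighted by $w_j$. Thus $F=\ell+S$.

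For the block's centers $Y,u_1,\dots,u_m$, define

$$\mathcal J(z)=\ell(z)+\tfrac14\Delta(z)+2\|z-Y\|_N^2,\qquad z^*=\arg\min_{\|z\|\le3}\mathcal J(z),\qquad G=4N(Y-z^*),$$

$$L^\circ=\sum_jw_j\min_{\|z\|\le5/\sqrt{w_j}}(\ell^j+\mathrm{Reg}^j_Y)(z),$$

$$\tilde S(u)=\min_{\|z\|\le3}\{S(z)+\|z-u\|_N^2\},\qquad\varphi_i=\min_{\|z\|\le3}\{F(z)+\|z-u_i\|_N^2\}.$$

Let $\varphi^{(s)}$ be the $s$-quantile of the $\varphi_i$. The stopping statistics are $h$ and

$$Z_1=\mathcal J(z^*)-L^\circ,\qquad Z_2=\text{the }0.99\text{-quantile of the }\tilde S(u_i),\qquad Z_3=\varphi^{(0.3)}-\varphi^{(0.1)}.$$

**The sampler:** Put $K=\kappa_1M/\lambda$, $C=b\kappa_1(2\kappa_0H-M)/\lambda$ and $C_0=a^2bH/\lambda$, where $a\in[1,2]$. For each finished block $I$ of the epoch, let

$$g_I(u,y)=\langle G_I,u\rangle-\langle G_I-W_IG_I,y\rangle.$$

For $u\in\mathbb B$ and $y\in\mathbb R^p$, define

$$\Psi=\tfrac\mu2\|u\|^2+\tfrac12\|u-y\|_K^2+\sum_I\big[\ell_I(u)+\tfrac78S_I(u)-(1-\alpha)g_I(u,y)\big]-\langle C^{1/2}\xi,u\rangle-\tfrac b2\ln\det\tfrac K{2\pi b},$$

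$$\Psi_0=\tfrac\mu2\|u\|^2+\tfrac18\sum_IS_I(u)-\langle C_0^{1/2}\xi,u\rangle.$$

Let $\mathcal V(y)=\mathbb E_\xi\operatorname{smin}^{1/\beta}_u\Psi$ and $\mathcal W(\tau)=\operatorname{smin}^b_y(\mathcal V(y)-\langle\tau,y\rangle)$. Writing Ent for differential entropy, let

$$V(x)=\min_{\pi:\ \mathbb E_\pi y=x}\{\mathbb E_\pi\mathcal V-b\operatorname{Ent}\pi\}=\max_\tau\{\mathcal W(\tau)+\langle\tau,x\rangle\},$$

$$V_0(x)=\inf_{u(\cdot):\ \mathbb Eu(\xi)=x}\mathbb E\Psi_0(u(\xi),\xi),\qquad\Lambda=\operatorname{smin}^{1/\beta}_{x\in\mathbb B}(V+V_0).$$

The functions $\mathcal V,V,V_0$ are convex. We call $\Lambda$ the *potential*.

Let $\tau_x$ attain the maximum in $V(x)$. The law $\pi_x$ draws $y$ from the Gibbs law of $\mathcal W(\tau_x)$, which has mean $x$. It then draws $\xi$, and finally $u$ from the Gibbs law of $\Psi(\cdot,y,\xi)$. In the negligible event that $C\not\succ0$, all samples are set to zero.

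> **Algorithm 1.** At the start of an epoch, set $a=2$. Start an *outer* DP-FTRL learner on $\mathbb B$ with regularizer $\frac\mu2\|\cdot\|^2$ and node noise $\sigma$. In each of the $k$ blocks:
>
> 1. Decrease $a$ by $1/k$. Draw $X,\tilde X$ independently from the Gibbs law of $\Lambda$, and $u_1,\dots,u_m$ independently from $\pi_{\tilde X}$. Set $Y=(I-W)X+W\vartheta$, where $\vartheta$ is the outer learner's output.
> 2. In each round $t$:
>    - *Chain.* Set $x^0_t=0$. For $1\le j\le J$, set $x_t^j=\frac12(x_t^{j-1}+\hat v_t^j)$, where $\hat v^j_t$ comes from a level-$j$ learner with center $Y$.
>    - *Explorers.* Explorer $i\le m$ is a level-$(J+1)$ learner with center $u_i$ and output $\hat v$. It proposes the midpoint of $x_t^J$ and the projection of $\hat v$ onto $u_i+\frac2q\mathbb B$.
>    - *Output.* Choose a proposal $z$ by private Hedge. Output the projection of $(1-2\alpha)x_t^J+2\alpha z$ onto $\mathcal C$.
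>    - *Chain update.* Linearize $f_t$ at each $(x_t^j,M^j)$. Give the minorant to learner $j$ (if $j\ge1$) and $w_j(Q,o)$ to sketch $j$.
>    - *Explorer update.* Give explorer $i$ a tangent of $f_t$ at $\frac12(x_t^J+\hat v)$. If $\|\hat v-u_i\|>2/q$, add $\gamma(\langle e,\cdot-u_i\rangle-1/q)$ to it, where $e$ is the unit vector along $\hat v-u_i$.
>    - *Stop* when AboveThreshold, with budget $\varepsilon/2$, reports that $\max\{Z_1,Z_2,h\}\ge\alpha^2b$ or $Z_3\ge\alpha^{3/2}b$.
> 3. Give the gradient $WG$ to the outer learner, and process the windows of whole blocks.

Private Hedge follows [2]. It restarts in each block and has rate $\omega/b$. Its losses are those of the proposals minus that of the first proposal, clipped to $\pm3\gamma/q$. Their sums are released by tree aggregation, padded so that the noise has the same law in every round.

### 3.2 Privacy Analysis

**Theorem 3.2 (Privacy guarantee).** For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 is $(\varepsilon,\delta)$-DP.

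A record affects polylogarithmically many Gaussian releases. It also affects $\tilde O(q^2)$ samples, each at privacy cost $\tilde O(\gamma/q)$. Appendix B gives the proof.

## 4 Regret Guarantee

**Theorem 4.1 (Regret guarantee).** For every fixed sequence of convex $L$-Lipschitz losses and every $\theta^*\in\mathcal C$, Algorithm 1 satisfies

$$\mathbb E\,R_D(\mathcal A;\theta^*)\le L\|\mathcal C\|\left(\frac1{\sqrt n}+\frac{p^{3/4}}{\varepsilon n}\right)\operatorname{polylog}\frac{np}{\varepsilon\delta}.$$

For unconstrained problems, one can apply this to a ball whose radius bounds $\|\theta^*\|$.

The theorem follows from three lemmas, proved in Appendix C. For a block $I$, define

$$\hat\ell(z)=\ell(z^*)+\tfrac14\Delta(z^*)+\langle G,z-z^*\rangle.$$

Block quantities are evaluated when the block stops or the horizon is reached. Expectations are conditional on an earlier history in which no negligible failure has occurred.

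**Lemma 4.2 (Loss in a block).** W.h.p., $\|G\|_{N^{-1}}^2=O(\alpha^2b)$ and $Z_1\ge-o(b)$. Moreover,

$$\mathbb E\sum_{t\in I}f_t(\theta_t)\le\mathbb E\Big[(1-\alpha)(\hat\ell(Y)-Z_1)+\alpha(\varphi^{(0.3)}-Z_3)+O(h+\alpha^3b)+\tilde O(\gamma^2|I|/\lambda)\Big].$$

**Lemma 4.3 (Growth of the potential).** Let $\Lambda^-$ be the potential before Step 1, and $\Lambda^+$ the potential once the block has been incorporated. Then

$$\mathbb E[\Lambda^+-\Lambda^-]\ge\mathbb E\Big[(1-\alpha)\big(\hat\ell(Y)-\langle WG,\vartheta\rangle\big)+\alpha\varphi^{(0.3)}+\tfrac{Z_2}{1200}\Big]-O(\alpha^3b).$$

**Lemma 4.4 (An epoch).** Initially $\Lambda\ge-O(\mu)$. W.h.p. $\sum_Ih_I\le\mu$, and at the end of the epoch

$$\Lambda\le\sum_I\big[F_I(\theta^*)-(1-\alpha)\langle W_IG_I,\theta^*\rangle\big]+O(\mu).$$

*Proof of Theorem 4.1.* We have $\|WG\|^2\le\lambda\|G\|^2_{N^{-1}}=O(\lambda b)$. The outer learner's noise has norm at most $\sigma\omega^2q^2\le\sqrt{\lambda b}$ w.h.p. By (1) and its noisy version, $\sum_I\langle W_IG_I,\vartheta_I-\theta^*\rangle$ is at most $\mu/2$ per epoch, plus $O(\lambda b/\mu)=o(b)$ per block.

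Define the gain of a block as

$$\mathsf g=(1-\alpha)Z_1+Z_2/1200+\alpha Z_3+h.$$

Combining the three lemmas bounds the expected cumulative regret by

$$O(\mu)\,\mathbb E[\#\text{epochs}]-\mathbb E\sum_I\big(\mathsf g_I-O(\alpha^3b)\big)+\tilde O(\gamma^2n/\lambda).$$

Failures contribute negligibly, because all outputs lie in $\mathcal C$.

Each summand of $\mathsf g$ is at least $-o(b)$. AboveThreshold has error $O(\gamma\omega/\varepsilon)=o(b)$, so a block that stops has $\mathsf g\ge\alpha^{5/2}b-o(b)$. For small $\alpha$, each stopped block therefore contributes at most $-\alpha^{5/2}b/2$.

Every epoch but the last has $k\ge\omega\mu/b$ stopped blocks, which cancel its $O(\mu)$ term. The expected cumulative regret is thus $\tilde O(\lambda+\gamma^2n/\lambda)$. Undoing the normalization multiplies this by $L\|\mathcal C\|/\gamma$. The choice of $\gamma$ gives $L\|\mathcal C\|\,\tilde O(\lambda/\varepsilon+\sqrt n)$, and $\lambda=p^{3/4}$. ∎

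## 5 Conclusion

Against oblivious Lipschitz convex losses, privacy costs at most an additive $\tilde O(p^{3/4}/\varepsilon)$ in cumulative regret. Two questions remain: (i) What is the optimal exponent of $p$? (ii) Can the bound be attained by an algorithm as practical as DP-FTRL?

## A Other Related Work

Private online convex optimization goes back to [18, 24]. The work closest in spirit to ours is [3], which spends accumulated advantage to limit the number of private selections and runs Hedge over a few sampled experts. Paying for restarts with negative regret, and obtaining negative terms by raising the learning rate, both appear in [9].

Our log-determinant accounting is that of the online Newton step [16]. The function $V_0$ is the implicit regularizer of follow-the-perturbed-leader [20]. The function $\mathcal W$ is a smoothed Wills functional, whose connection to sequential prediction is developed in [22]. The privacy of strongly log-concave Gibbs sampling is studied in [15].

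Lemma B.1 combines the polynomial argument behind Pisier's $K$-convexity estimate [23] with a positivity property of convex functions used in [17]. Related estimates for non-symmetric convex bodies appear in [7, 10]; we do not use them.

## B Missing Details from Section 3

### B.1 Proof of Lemma 3.1

For convex $\phi$, let $\Gamma_\phi=\mathbb E[\xi\nabla\phi(\xi)^\top]=\mathbb E\nabla^2\phi(\xi)\succeq0$, with the Hessian taken in the sense of distributions.

**Lemma B.1.** Let $\phi,\psi$ be convex with Lipschitz constants $l,l'$. For every integer $r\ge1$,

$$\operatorname{tr}(\Gamma_\phi\Gamma_\psi)\le4r^2\Big(\mathbb E\langle\nabla\phi(\xi)-\mathbb E\nabla\phi,\nabla\psi(\xi)\rangle+2^{-r}ll'\Big).$$

*Proof.* By mollification, assume both functions are smooth. Let $\xi_s$ be a standard Gaussian with correlation $s$ to $\xi$. The Hermite expansion gives

$$c(s):=\mathbb E\langle\nabla\phi(\xi)-\mathbb E\nabla\phi,\nabla\psi(\xi_s)\rangle=\sum_{i\ge1}a_is^i,$$

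with $\sum|a_i|\le ll'$ and $a_1=\operatorname{tr}(\Gamma_\phi\Gamma_\psi)$.

Gaussian integration by parts gives $c'(s)=\mathbb E\operatorname{tr}(\nabla^2\phi(\xi)\nabla^2\psi(\xi_s))\ge0$. So $0\le c\le c(1)$ on $[0,1]$. The degree-$r$ truncation of $c$ is therefore bounded in absolute value by $c(1)+2^{-r}ll'$ on $[0,1/2]$. Markov's inequality for polynomials bounds its derivative at zero by $4r^2$ times this quantity. ∎

*Proof of Lemma 3.1.* If $h=0$, take $Q=0$ and $o=0$. Otherwise let $\tilde g=M^{-1/2}g$ and $r=\lfloor(h\lambda/\gamma)^2/(8\omega)\rfloor<p$.

Fix an $r$-dimensional subspace $E$. Partition its unit ball into at most $e^{r\omega}$ cells of diameter $O(e^{-\omega})$, and let $U$ be the cell containing $\Pi_E\tilde g$. Let $\nabla\phi_U$ be the Brenier map from $\mathcal N(0,I)$ to the law of $\tilde g$ given $U$. Put $\Gamma_E=\mathbb E_U\Gamma_{\phi_U}$. Then $\|\Gamma_E\Pi_E\|_F$ is negligible.

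We claim that $\operatorname{tr}\Gamma_E\ge h/2$. The mutual information between $\zeta$ and $U$ is at most $r\omega$. Talagrand's transport inequality, applied given $U$, yields a standard Gaussian $\zeta'$ independent of $U$ with $\mathbb E\|\zeta-\zeta'\|^2\le2r\omega$. Since $\|\Sigma^{1/2}g\|\le\gamma/\lambda$,

$$\mathbb E\langle\tilde g,M^{1/2}\Sigma^{1/2}\zeta'\rangle\ge h-\tfrac\gamma\lambda\sqrt{2r\omega}\ge h/2.$$

As $\Sigma\preceq M^{-1}$, adding independent noise completes $M^{1/2}\Sigma^{1/2}\zeta'$ to a standard Gaussian. The Brenier coupling maximizes correlation, so the claim follows.

Scale each $\Gamma_E$ down to trace $h/2$, and let $\Gamma$ have the least Frobenius norm in their closed convex hull. Take $E$ to be its top $r$-dimensional eigenspace. The remaining eigenvalues are at most $h/(2r+2)$, so first-order optimality gives

$$\|\Gamma\|_F^2\le\operatorname{tr}(\Gamma\Gamma_E)\le\frac{h^2}{4(r+1)}+\mathrm{negl}\cdot\|\Gamma\|_F.$$

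Hence $\|\Gamma\|_F=O(\sqrt\omega\gamma/\lambda)$, and $Q=qM^{1/2}\Gamma M^{1/2}$ satisfies (a).

Let $o$ be the corresponding limit of combinations of the vectors $qM^{1/2}\mathbb E[\xi f^*(g)]$, where $\tilde g=\nabla\phi_U(\xi)$. Claims (b) and (c) survive scaling down, convex combinations and limits. It suffices to check them for one such coupling.

For (b), we have $M^{-1/2}(Qz-o)=q\,\mathbb E[\xi\,(T_g-\ell)(z)]$. The first two bounds are Bessel's inequality. For the third, test against a unit vector $e$ and truncate $\langle e,\xi\rangle$ at $\pm\sqrt\omega$.

For (c), write $\eta=cM^{1/2}\xi+\eta'$ with $\xi,\eta',U$ independent. Apply Lemma B.1 with degree $\lceil\omega\rceil$ to $\phi_U$ and $\xi\mapsto\psi(\eta)/c$, and average over $(U,\eta')$. With $u=\nabla\psi(\eta)$, this gives

$$\tfrac cq\operatorname{tr}(Q\,\mathbb E\nabla^2\psi(\eta))\le O(\omega^2)\big(\mathbb E\langle g-\mathbb Eg,u\rangle+\mathrm{negl}\big).$$

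Finally, $\mathbb E\langle g-\mathbb Eg,u\rangle=\mathbb E[T_g(u)-\ell(u)]\le\mathbb ES(u)$. ∎

### B.2 Accuracy of the Sketches

**Lemma B.2.** W.h.p. the following hold after every round.

(i) $H^j/2\preceq M^j\preceq\kappa_0H^j$ and $\|M^j\|\le\mathrm{poly}$. In each epoch, $\sum_Ih_I=O(\omega^2\lambda)$.

(ii) Suppose $h\le b$ in the current block. Then the sketches have changed in at most $\kappa_0q^2$ of its rounds. For $c\in\{Y,u_1,\dots,u_m\}$, all levels $j$, and all $\|z\|\le3$ with $\Delta(z)\le b$,

$$\mathrm{Reg}_c^j(z)\le\|z-c\|_N^2+o(b).\tag2$$

*Proof.* Fix a sketch and drop its index. W.h.p. all $\Xi,\Xi'$ have norm at most $\rho$.

In a basis of the range of $\Pi$, the rows of $\Pi\Xi'$ are fresh $\mathcal N(0,\sigma^2I/p)$ vectors. List them over all windows as $n_1,n_2,\dots$, with associated increasing matrices $\Omega_i$. W.h.p., for all $r$,

$$\sum_{i\le r}\Omega_in_in_i^\top\Omega_i\preceq O\big(\sigma^2(r/p+\omega)\big)\,\Omega_r^2.\tag3$$

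Indeed, at a fixed $z$ the left quadratic form is at most $(\sigma^2/p)\|\Omega_rz\|^2$ times a $\chi^2_r$ variable. A union bound over an $e^{-\omega}$-net, together with $I/2\preceq\Omega_i^2\preceq\lambda^2I$, gives (3).

(i) We use induction on time. Lemma 3.1(b) gives $\|Q_t\|\le q(\kappa_0\|H_{t-1}\|)^{1/2}$, so $\|H\|\le\mathrm{poly}$. Part (a) gives $Q_t\preceq H_{t-1}$. Therefore

$$\sum_t\operatorname{tr}\bar Q_t\le2\sum_t\operatorname{tr}(H_{t-1}^{-1}Q_t)\le4\ln\det(H/p)=O(p\omega).$$

Summing over the sketches bounds $\sum_Ih_I$.

For a window, put $A=M^{-1/2}Q_IM^{-1/2}$. Then $\|A\|\le3$, $\operatorname{rank}\Pi\le\operatorname{tr}A/\rho$ and $\|A(I-\Pi)\|\le3\rho$. Each round lies in $O(\omega)$ windows, so the total rank is $O(p\omega^4)$.

We have $A\preceq A^2/(2\rho)+\rho I/2$ and $A^2\preceq A\Pi A+9\rho^2I$. Since $\Omega^2\preceq M$, these give $Q_I\preceq B^\top B/\rho+6\rho M$. The epoch so far is a union of $O(\omega)$ finished windows. Thus $H\preceq(1+O(\rho\omega))M\preceq2M$.

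Conversely, $B^\top B\preceq6Q_I+2\Omega\Xi'^\top\Pi\Xi'\Omega$. Summing and applying (3) gives $M\preceq O(\omega/\rho)H+M/2$, which closes the induction.

(ii) The total rank within the block is $O(\omega^3qh)\le\kappa_0q^2$. Split each $Bz-e$ into its noiseless part, its noise at $c$, and $\Pi\Xi'\Omega(z-c)$. Their contributions to $\sum_j\mathcal R^j(z)/\lambda$ are bounded as follows.

- The noiseless part gives $O(\omega^4\Delta(z)^2/q)+\mathrm{negl}=o(b)$, by Lemma 3.1(b) and the monotonicity of the sketches.
- The center $c$ is fixed before the block and has norm at most 2. Each noise coordinate at $c$ has conditional variance at most $5\sigma^2q^2$. This part gives $O(\sigma^2\kappa_0\omega^4q)=o(b)$ w.h.p.
- The last part gives $o(\lambda)\|z-c\|^2$, by (3) and $\Omega\preceq\lambda I$. ∎

In particular, $bK\preceq C\preceq4\kappa_0bK$.

### B.3 Stability of the Sampler

The function $\Psi$ is 1-strongly convex for the norm $\|(u,y)\|_*^2=\mu\|u\|^2+\|u-y\|_K^2$. Since $g_I=\langle W_IG_I,u\rangle+\langle G_I-W_IG_I,u-y\rangle$, a direct calculation shows that

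$$g_I\text{ is }\kappa_1^{-1/2}\|G_I\|_{N_I^{-1}}\text{-Lipschitz for }\|\cdot\|_*.\tag4$$

This holds for the matrix $K$ of block $I$ and for every later one.

Now add $tg(u,y,\xi)$ to $\Psi$ and $tg_0(u,\xi)$ to $\Psi_0$, where $g$ and $g_0$ are $l(\xi)$-Lipschitz for $\|\cdot\|_*$. Let $\chi(t)$ be one of the following:

- $\operatorname{smin}_u\Psi$ at fixed $(y,\xi)$, with $l=l(\xi)$;
- $\mathcal W(\tau)$ at fixed $\tau$, or $\Lambda$, with $l^2=\mathbb E\,l(\xi)^2$.

Let $T$ be the temperature of this soft minimum and $P_t$ its Gibbs law.

**Lemma B.3.**

(i) $\chi(t)\ge\chi(0)+t\chi'(0)-2t^2l^2$ for all real $t$.

(ii) The Rényi divergences satisfy $D_s(P_1\|P_0)\le4sl^2/T$ for $s\ge2$.

(iii) If $g$ does not depend on $\xi$, then under every $\pi_x$ we have $|g-\mathbb Eg|=O(l\sqrt{\kappa_0b\omega})$ w.h.p.

*Proof.* (i) For $z=(u,y)$, strong convexity gives

$$\Psi_t(z)+\Psi_{-t}(z')\ge2\Psi(\tfrac{z+z'}2)-t^2l(\xi)^2,$$

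and likewise for $\Psi_0$. This inequality passes through expectations, and through soft minima by (F1). It passes to $V$ by using a common $\tau$, and to $V_0$ by averaging feasible maps. Hence $\chi(t)+\chi(-t)\ge2\chi(0)-2t^2l^2$.

Expectations, soft minima and the minimizations defining $V$ and $V_0$ all preserve concavity in $t$. So $\chi(-t)\le\chi(0)-t\chi'(0)$, which proves (i).

(ii) Write $\chi(t)=\operatorname{smin}^TA_t$. Concavity gives $A_s\le A_0+s(A_1-A_0)$. Therefore

$$(s-1)TD_s(P_1\|P_0)\le s(\chi(1)-\chi(0))-(\chi(s)-\chi(0))\le2s^2l^2.$$

(iii) We have $\mathcal V_t\le\mathcal V+t\,\mathbb E[g\mid y]$. By (i), $\mathbb E[g\mid y]$ is sub-Gaussian with variance proxy $O(bl^2)$.

The gradient of $\mathbb E[g\mid y,\xi]$ in $\xi$ is $\beta C^{1/2}\operatorname{Cov}(u,g)$. By (F3), its norm is at most $2l\sqrt{\kappa_0b}$, so Gaussian concentration applies. Finally, given $(y,\xi)$, (F3) gives variance proxy $l^2/\beta\le bl^2$. ∎

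### B.4 Proof of Theorem 3.2

Let the transcript contain all Gaussian releases, block boundaries and sampled variables. Given the transcript, all centers, linearization points and sketches are fixed. Changing one record then changes only that round's linearizations, explorer gradients and Hedge losses. In this proof, the powers hidden by $\tilde O$ do not depend on $c_4$.

**Gaussian releases:** Strong convexity of $\mathcal J$ shows that $z^*$ moves by $O(\gamma/\sqrt\lambda)$ in $\|\cdot\|_N$. So $G$ moves by $O(\gamma/\sqrt\lambda)$ in $\|\cdot\|_{N^{-1}}$, and $WG$ moves by $O(\gamma)$. The other tree inputs have sensitivity $\tilde O(\gamma)$.

A sketch update is post-processing of Gaussian releases of

$$M^{-1/2}Q_IM^{-1/2},\qquad M^{-1/2}Q_I\Omega^{-1},\qquad M^{-1/2}o_I.$$

By Lemma 3.1 and the monotonicity of $M$, their sensitivities are $\tilde O(\gamma/q^2)$, $\tilde O(\gamma/q^2)$ and $O(q\gamma)$. The record therefore enters $\tilde O(1)$ releases, each with sensitivity-to-noise ratio $\tilde O(\gamma)$.

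**Samples:** Work on the event of Lemma B.2(i). The change in $H$ is $\tilde O(\gamma)$ relative to $M$, so the neighbor's matrix $C'$ is also positive definite. In the eigenbases of $C$ and $C'$ one checks that

$$\|C'^{1/2}-C^{1/2}\|_F\le\|C^{-1/2}(C'-C)\|_F=\tilde O(\gamma),$$

where the last step is Lemma 3.1(b). The same holds for $C_0$.

Together with (4), this shows that $\Psi$ and $\Psi_0$ change by functions with $l(\xi)=\tilde O(\gamma/\sqrt\lambda)$, both in $L^2$ and w.h.p. Apply Lemma B.3(ii) in both directions. Each of $X$, $\tilde X$, and $u$ given $(y,\xi)$ then has privacy loss $\tilde O(\gamma\sqrt{\beta/\lambda})=\tilde O(\gamma/q)$ w.h.p.

For $y$, the tilt also changes. Let $\pi,\pi'$ be its two laws, with tilts $\tau,\tau'$. Let $\pi''$ use the first data set and the tilt $\tau'$. By Lemma B.3(ii), the privacy loss between $\pi'$ and $\pi''$ is $\tilde O(\gamma/q)$ w.h.p., and the square root of their chi-square divergence obeys the same bound.

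Let $A=\langle\tau-\tau',y\rangle/b$, with standard deviation $s$ under $\pi''$. Then $\pi\propto e^A\pi''$, and $\pi,\pi'$ have the same mean. By (F4) and Cauchy–Schwarz,

$$c\,s\min\{s,1\}\le\mathbb E_\pi A-\mathbb E_{\pi''}A=\mathbb E_{\pi'}A-\mathbb E_{\pi''}A\le s\cdot\tilde O(\gamma/q)$$

for an absolute constant $c>0$. So $s=\tilde O(\gamma/q)$. By (F4), $y$ also has privacy loss $\tilde O(\gamma/q)$ w.h.p.

**Composition:** The stopping statistics have sensitivity $O(\gamma)$, and the record enters those of one block only. For each fixed transcript, the AboveThreshold factor in its likelihood thus changes by at most $e^{\varepsilon/2}$.

Given AboveThreshold's noise, the remaining steps form an adaptive composition. They include $O(km)=\tilde O(q^2)$ affected samples. By advanced composition their total privacy loss is $\tilde O(\gamma)\le\varepsilon/2$, except with probability at most $\delta$. ∎

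## C Missing Details from Section 4

One round increases each stopping statistic by at most $O(\gamma)$; growth of the regularizers only decreases $Z_1$. So w.h.p., up to and including the last round of a block,

$$Z_1,Z_2,h\le2\alpha^2b,\qquad Z_3\le2\alpha^{3/2}b.\tag5$$

For independence arguments, imagine that the chain keeps running after the block stops. Levels below $j$ are then independent of the noise of learner $j$. The whole chain is independent of $\tilde X$, the $u_i$, the explorers and Hedge. These statements use obliviousness.

### C.1 Proof of Lemma 4.2

**The minimizer stays near $Y$:** Let $\mathcal G=\{z:\Delta(z)\le b,\ \|z-Y\|_N^2\le b\}$. It lies strictly inside the ball of radius 3. By (2), every $z\in\mathcal G$ satisfies

$$\mathcal J(z)-L^\circ\ge\tfrac14\Delta(z)+\|z-Y\|_N^2-o(b).\tag6$$

We claim that $z^*\in\mathcal G$ after every round. Initially $z^*=Y$. By induction, (5) and (6), the previous minimizer lies in the interior of the new set $\mathcal G$ and has $\mathcal J-L^\circ\le3\alpha^2b$. On the boundary of $\mathcal G$, (6) gives $\mathcal J-L^\circ\ge b/5$. Convexity proves the claim.

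Applying (6) at $z^*$ gives $Z_1\ge-o(b)$ and $\|G\|_{N^{-1}}^2=16\|z^*-Y\|_N^2=O(\alpha^2b)$.

Since $z^*$ is interior, $\hat\ell-\ell$ is a tangent of $\Delta/4$. The function $\Delta$ is an integral of absolute values of affine functions, so each of its tangents is bounded by $\Delta$ in absolute value. Hence

$$|\hat\ell-\ell|\le\Delta/4\le S/4.\tag7$$

We also have $\sum_jw_j(\ell^j+\mathrm{Reg}_Y^j)(z^*)-L^\circ=O(b)$. So the $j$-th minimizer in $L^\circ$ is within $O(\sqrt{b/w_j})$ of $z^*$ in the norm of $\nabla^2\mathrm{Reg}^j$. It is therefore an unconstrained minimizer. Since $\mathrm{Reg}_Y^j$ is a nonnegative quadratic with $\mathrm{Reg}_Y^j(z^*)=O(b)$,

$$\|\nabla\ell^j\|^2_{(\nabla^2\mathrm{Reg}^j)^{-1}}=O(b/w_j).\tag8$$

**The chain:** We have $\nabla^2\mathrm{Reg}^j\succeq\lambda I+M^{j-1}/\lambda$. Given the lower levels, $\nu_t^j$ is thus a centered Gaussian with covariance at most $\sigma^2\omega(\lambda^2I+M^{j-1})^{-1}$.

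Consider the symmetric convex set $\{\nu:S_t^{j-1}(x_t^{j-1}\pm\nu)\le8h_t^{j-1}\}$. By Markov's inequality, it has measure at least $3/4$ under $\mathcal N(0,(\lambda^2I+M^{j-1})^{-1})$. By Anderson's and Borell's inequalities, it contains $\nu_t^j$ w.h.p. So

$$f_t(x_t^{j-1}+\nu_t^j)\le\ell_t^{j-1}(x_t^{j-1})+\langle\nabla\ell_t^{j-1},\nu_t^j\rangle+8h_t^{j-1}.\tag9$$

Since $\ell^j_t$ is affine and lies below $f_t$, we also have $2\ell_t^j(x_t^j)\le\ell_t^j(v_t^j)+f_t(x_t^{j-1}+\nu_t^j)$. Unroll this recursion and apply (1), noting that $w_0$ is negligible. We obtain

$$\sum_t\ell_t^J(x_t^J)\le L^\circ+O(h+\gamma^2|I|/\lambda)+\sum_{j\ge1}w_j\sum_t\langle\nabla\ell_t^{j-1},\nu_t^j\rangle+\mathrm{negl}.\tag{10}$$

**The last sum has expectation $o(b)$:** This needs an argument, because the end of the block depends on the noise. Fix $j$, and let $P_t$ be the inverse Hessian of learner $j$ in round $t$.

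A tree noise vector $\eta$, first used in round $t_1$, contributes $-\langle A(t),\eta\rangle$ through round $t$, where

$$A(t)=w_j\sum_{s=t_1}^tP_s\nabla\ell_s^{j-1}.$$

This vector is determined by the lower levels. The matrices $P_s$ decrease, are at most $I/\lambda$, and change at most $\kappa_0q^2$ times. Summation by parts, Cauchy–Schwarz and (8) give

$$\|A(t)\|=O\big(\sqrt{\kappa_0q^2b/\lambda}\big)\le\kappa_0$$

within the block.

For each $\eta$ whose use begins in the block, replace its coefficient by the value at the end of its full period of use, or by zero if that value has norm above $\kappa_0$. The resulting sum has mean zero, since reaching round $t_1$ is independent of $\eta$ given the lower levels.

The replacement affects at most one vector per height. By a union bound over rounds, each such term changes by $O(\kappa_0\sigma\sqrt\omega)$ w.h.p. Over all heights and levels, the change is $o(b)$.

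**The explorers:** Call $i$ *good* if $\tilde S(u_i)\le2\alpha^2b$, and let $z_i$ attain $\tilde S(u_i)$. By (5), at least 99% of the indices are good. For good $i$ we have $\|z_i-u_i\|\le1/q$. By (2), (7) and the bound on $G$,

$$\varphi_i=\hat\ell(u_i)\pm O(\alpha^2b),\qquad F(z_i)+\mathrm{Reg}^{J+1}_{u_i}(z_i)\le\varphi_i+O(\alpha^2b).\tag{11}$$

Let $\ell_t^{(i)}$ be the affine loss given to explorer $i$. It is at most $f_t$ on $u_i+\mathbb B/q$. W.h.p. the explorer's noise has $\|\nu\|\le1/q$. The added penalty at $v$ is then at least $\gamma$ times the distance moved by the projection. Therefore

$$2f_t(\text{proposal})\le\ell_t^{(i)}(v)+f_t(x_t^J+\nu).$$

Let $i^*$ be the good index with the least $\varphi_i$, so that $\varphi_{i^*}\le\varphi^{(0.1)}$. Both $i^*$ and the end of the block are independent of the explorers' noise. So the linear term in (9), applied at level $J+1$, has mean zero. By (1) and (11), the expected loss of explorer $i^*$ is at most

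$$\tfrac12\,\mathbb E\Big[\varphi^{(0.1)}+\sum_t\ell_t^J(x_t^J)+O(h+\alpha^2b+\gamma^2|I|/\lambda)\Big].$$

**Hedge:** The loss of proposal $i$ is within $\gamma/q$ of $f_t(\frac12(x_t^J+u_i))$. By Lemma B.3(iii) with $l=\gamma/\sqrt\mu$, these values differ across $i$ by $o(\gamma/q)$. So w.h.p. no clipping occurs.

The proposals, the end of the block and $i^*$ do not depend on Hedge's randomness. In computing its expected loss, we may therefore use one common noise vector in all rounds. Its expected regret is then

$$O\Big(\frac{b\ln m}\omega+\frac{\omega\gamma^2|I|}{bq^2}+\sigma\omega\Big)=o(b)+\tilde O(\gamma^2|I|/\lambda).$$

By convexity, $f_t(\theta_t)\le(1-2\alpha)f_t(x_t^J)+2\alpha f_t(z)$, where $z$ is the chosen proposal. Also $f_t(x_t^J)\le\ell_t^J(x_t^J)+h_t^J$. Combine these bounds with (10), and use $L^\circ=\mathcal J(z^*)-Z_1\le\hat\ell(Y)-Z_1$ and $\varphi^{(0.1)}=\varphi^{(0.3)}-Z_3$. ∎

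### C.2 Proof of Lemma 4.3

We pass from $\Lambda^-$ to $\Lambda^+$ in three steps. Let $\tilde G=(I-W)G$ and $\bar X=\mathbb EX$.

**Step 1: decreasing $a$ pays for the sampling error in $X$.** Let

$$\psi_0(\eta)=\max_{u\in\mathbb B}\Big\{\langle\eta,u\rangle-\tfrac\mu2\|u\|^2-\tfrac18\sum_IS_I(u)\Big\}.$$

Then $V_0$ is the Legendre transform of the smooth, strictly convex function $\tau\mapsto\mathbb E\psi_0(\tau+C_0^{1/2}\xi)$. Let $R_0(x)$ be the Hessian of that function at the point dual to $x$. We have $\nabla^2V_0=R_0^{-1}$ and $\partial_aV_0=-(ab/\lambda)\operatorname{tr}(HR_0)$.

By (F3), $\operatorname{Cov}X\preceq\mathbb ER_0/\beta$. Since $\Lambda$ is concave in $a$, decreasing $a$ by $1/k$ raises it by at least

$$\frac{b\beta}{k\lambda}\operatorname{tr}(H\operatorname{Cov}X)\ge\frac{\omega^2}2\,\mathbb E\|X-\bar X\|^2_{M/\lambda}.$$

Also $(I-W)N(I-W)\preceq M/\lambda$. For any dependence of $G$ on $X$, we therefore have

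$$\langle\tilde G,X-\bar X\rangle\le\frac{\|G\|^2_{N^{-1}}}{2\omega^2}+\frac{\omega^2}2\|X-\bar X\|^2_{M/\lambda}.$$

So this step gains at least $(1-\alpha)\mathbb E\langle\tilde G,X-\bar X\rangle-o(b)$.

**Step 2: adding $\ell+\frac34S-(1-\alpha)g_I$ to $\Psi$.** We first show that the $u_i$ represent $\pi_x$ for almost every $x$.

By (F1), any two sets of Gibbs measure at least $e^{-\omega}$ contain points $x,x'$ with

$$V(x)+V(x')-2V(\tfrac{x+x'}2)\le3\omega/\beta.$$

The equal mixture of their two laws of $y$ is feasible at the midpoint. So the left side is at least $2b$ times the Jensen–Shannon divergence of $\pi_x$ and $\pi_{x'}$. As $b\beta\ge\omega^2$, their total variation distance is $o(1)$. Consequently, the probability of any fixed event under $\pi_x$ is within $o(1)$ of its median, outside a negligible set of $x$.

At each round, $\hat\ell$ and $\tilde S$ are independent of $\tilde X$ and the $u_i$. Apply the preceding fact to a grid of quantiles, followed by Hoeffding's inequality and a union bound over rounds. W.h.p., the empirical distribution functions of $\hat\ell(u_i)$ and $\tilde S(u_i)$ are then within $0.001$ of those under $\pi_x$, for all $x$ outside a negligible set. Call such $x$ *typical*.

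Under $\pi_x$ we have $\hat\ell(u)=\hat\ell(0)+\langle\tilde G,y\rangle+g_I$. The variable $\langle\tilde G,y\rangle$ is log-concave; let $s(x)$ be its standard deviation. By (4) and Lemma B.3(iii), $g_I$ is within $o(b)$ of its mean w.h.p.

Let $x$ be typical. By (11), the $0.12$- and $0.28$-quantiles of $\hat\ell(u)$ differ by at most $Z_3+O(\alpha^2b)$. Its $0.32$-quantile is at least $\varphi^{(0.3)}-O(\alpha^2b)$. Since $0.32<1/e$, (F4) and (5) yield

$$s(x)=O(\alpha^{3/2}b),\qquad\mathbb E_{\pi_x}\hat\ell(u)\ge\varphi^{(0.3)}-O(\alpha^2b).\tag{12}$$

Now apply (F2) to $V+V_0$. Use the convexity of $V_0$, the identity $\nabla V(x)=\tau_x$, and the bound $V_{\rm new}(x')\ge\mathcal W_{\rm new}(\tau_x)+\langle\tau_x,x'\rangle$. This gives

$$\Lambda_{\rm new}-\Lambda\ge\mathbb E_x\big[\mathcal W_{\rm new}(\tau_x)-\mathcal W(\tau_x)\big].$$

The added function equals

$$\hat\ell(0)+\phi(u)+\alpha g_I+\langle\tilde G,y\rangle,$$

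where $\phi=\ell+\frac34S-\hat\ell\ge S/2$ by (7). By concavity, it suffices to add three times each nonconstant term separately and average the three increments. For typical $x$, their contributions are as follows.

- Adding $3\phi$ raises $\mathcal V(y)$ by at least $\mathbb E[\tilde S(u)\mid y]$, by (F2) and $\mu I+K=\kappa_1N$. By Jensen's inequality, the contribution is at least
$$-\tfrac b3\ln\mathbb Ee^{-\tilde S/b}\ge\tfrac16\mathbb E\min\{\tilde S,b\}\ge Z_2/1200.$$
- The term $\alpha g_I$ contributes at least $\alpha\mathbb Eg_I-o(b)$, by (4) and Lemma B.3(i).
- The term $\langle\tilde G,y\rangle$ contributes at least $\langle\tilde G,x\rangle-O(s(x)^2/b)$, by (F4).

For atypical $x$, Lemma B.3(i) gives the same bounds up to a poly error, whose expectation is negligible. By (12), this step gains at least

$$(1-\alpha)\big(\hat\ell(0)+\langle\tilde G,\bar X\rangle\big)+\alpha\varphi^{(0.3)}+Z_2/1200-O(\alpha^3b).$$

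**Step 3: the remaining slack pays for the new geometry.** We replay the block's updates of $H$ and $M$ in order, interpolating each one linearly. Throughout, $C\succeq bK$.

When round $t$ adds $\sum_jw_jQ_t^j$ to $H$, we simultaneously add $\frac18\sum_jw_jS_t^j$ to both $\Psi$ and $\Psi_0$. For fixed $y$, write $\mathcal V(y)=-\mathbb E\psi(C^{1/2}\xi)$. Here $\psi$ is convex and 1-Lipschitz, and its gradient is the Gibbs mean of $u$. With $R=\mathbb E\nabla^2\psi$ and $c^2=b\kappa_1/\lambda$, the derivative of $\mathcal V(y)$ is

$$\sum_jw_j\Big[\tfrac18\mathbb ES_t^j(u)-\kappa_0c^2\operatorname{tr}(Q_t^jR)\Big].$$

Since $\kappa_0cq\omega^2=o(1)$, Lemma 3.1(c) and Jensen's inequality show that this is at least $-\mathrm{negl}$. The same argument, applied to $\psi_0$ at each fixed tilt with $c^2=b/(\kappa_0\lambda)$, handles $V_0$.

When $M$ grows, we have $\dot K\succeq0$ and $\dot C=-b\dot K$. At fixed $\tau$,

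$$\dot{\mathcal W}=\tfrac12\mathbb E\|u-y\|^2_{\dot K}-\tfrac b2\operatorname{tr}(K^{-1}\dot K)+\tfrac b2\operatorname{tr}(\dot K\,\mathbb ER).$$

Up to a constant vector, $\nabla\mathcal V=K(y-\mathbb E[u\mid y])$, and $\nabla^2\mathcal V=K-KRK$. Integration by parts gives $\operatorname{Cov}(\nabla\mathcal V)=b\,\mathbb E\nabla^2\mathcal V$. Hence

$$\mathbb E(u-y)(u-y)^\top\succeq b(K^{-1}-\mathbb ER),$$

and $\dot{\mathcal W}\ge0$. This step therefore lowers $\Lambda$ only negligibly.

Adding the three steps and using $\hat\ell(Y)=\hat\ell(0)+\langle\tilde G,X\rangle+\langle WG,\vartheta\rangle$ proves the lemma. ∎

### C.3 Proof of Lemma 4.4

Initially $M=H=(J+1)pI$, so $C,C_0\preceq q^2I$. Each Gaussian linear term therefore lowers the potential by at most $q\sqrt p=\lambda$. Minimizing the quadratic part of $\Psi$ over $u$ and integrating over $y$ gives

$$V\ge\mathcal W(0)\ge-\lambda-\tfrac b2\ln\det(I+K/\mu)\ge-2\lambda.$$

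Thus $\Lambda\ge-3\lambda$ initially. The bound on $\sum_Ih_I$ is in Lemma B.2(i).

For the upper bound, move $\theta^*$ inward by a distance $O(e^{-\omega})$. Restrict the soft minima over $x$ and $u$ to a ball of radius $e^{-\omega}$ around the resulting point. This costs $O(p\omega/\beta)+\mathrm{negl}=O(\mu)$.

In $V_0(x)$, take $u\equiv x$. In $V(x)$, take $\pi=\mathcal N(x,bK^{-1})$. The Gaussian linear terms have mean zero. The quadratic term in $y$, the entropy and the log-determinant cancel.

What remains at $\theta^*$ is $\mu\|\theta^*\|^2+\sum_I[\ell_I+S_I-(1-\alpha)g_I]$. Since $\ell_I+S_I=F_I$ and $g_I(\theta^*,\theta^*)=\langle W_IG_I,\theta^*\rangle$, the lemma follows. ∎
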